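# The Limits of Fair Fog-to-Fog Cooperation Among Unequally Loaded Single-Server Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair fog-to-fog (f2f) cooperation, each node executes tasks for the others at the rate at which they execute tasks for it. Mtibaa studied a scheme in which a busy node probes one uniformly selected neighbor, which accepts with a tuned probability. We determine how far this scheme can be improved in the same model: single-server nodes, Poisson arrivals, unit-mean exponential service, and offloading only from busy nodes.

For two nodes, no fair policy improves on it. For $N\ge3$ nodes with loads at most $\Lambda$, the worst-case factor by which a node's reduction in blocking can be improved lies between $(N-1)(1+\Lambda)$ and $2N(1+\Lambda)$. The upper value is asymptotically exact as $N,\Lambda\to\infty$.

We also prove a closed form lower bound on the blocking probability of every node under every fair policy with $d$ history-independent probes. The case $d=N-1$ covers all fair policies. One policy obtains a universal constant fraction of the reduction that this bound allows, at all nodes simultaneously.

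**Keywords:** fog computing; fairness; loss systems; lower bounds

## I. Introduction

A fog node that cannot serve a task may pass it to another provider's node instead of the distant cloud. Competing providers will want such help to be returned. Mtibaa [1] therefore minimizes the blocking probabilities of $N$ nodes under the constraint that each node accepts and exports tasks at equal rates. In that scheme a busy node probes a uniformly random other node $j$, which accepts with probability $p_j$ if it is idle. We call this the *uniform scheme*. For two nodes with loads $\lambda_1\ge\lambda_2$ the optimum is $\mathbf p=(1,\lambda_2^2/\lambda_1^2)$. Larger systems are treated numerically in [1].

**Why Look Beyond Cooperation Probabilities?** Take three nodes with loads $100,1,1$. Alone, each light node blocks half of its tasks. By cooperating only with each other, the light nodes reach blocking $0.4$. Under the three-node uniform scheme, no fair vector $\mathbf p$ brings them below $0.497$, as inequality (9) will show. Optimizing $\mathbf p$ thus does not tell us what fairness itself permits.

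**What Can Fairness Permit?** We keep the constraint of [1] and enlarge the decision space:

$$
\textbf{Problem }\mathcal P_d:\quad \text{minimize } [b_1,\dots,b_N]\ \text{ over all $d$-probe policies, subject to } R_i^{in}=R_i^{out}\ \ \forall i .
$$

Here $b_i$ is the blocking probability of node $i$, and $R_i^{in},R_i^{out}$ are its acceptance and export rates. The probed nodes are drawn independently of the past, from any distribution. All other decisions may use the whole history. The *gain* of node $i$ is $b_i^0-b_i$, where $b_i^0$ is its blocking probability without cooperation.

In the model of [1], we prove the following.

1. For $N=2$, the solution of [1] is optimal for both nodes among all fair policies (Theorem 1).
2. For all $N$, $d$ and loads, an explicit formula gives each node's best gain in $\mathcal P_d$ within a factor $120$. One policy achieves this accuracy for all nodes at once (Theorem 2).
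3. An exactly fair one-probe policy has a closed form stationary distribution for every $N$. It gives each node at least a fraction $(1+\lambda_1)^{-3}$ of its best fair gain, where $\lambda_1$ is the largest load (Theorem 3).
4. For $N\ge3$ and loads at most $\Lambda$, the worst-case loss of the uniform scheme is a factor between $(N-1)(1+\Lambda)$ and $2N(1+\Lambda)$. Each end is exact in a limit (Theorem 4).

Section II reviews earlier work. Section III contains the model and the proofs, and Section IV discusses consequences and limitations.

## II. Related Work

The closest work is [1], whose model and fairness constraint we adopt. Beraldi, Alnuweiri and Mtibaa [2] tune cooperation probabilities for fairness as $N\to\infty$. Beraldi and Alnuweiri [3] give a distributed protocol for fair cooperation. These papers optimize particular schemes. We know of no earlier matching bounds over all fair policies for finitely many unequally loaded nodes.

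Nandigam et al. [4] study partial pooling between two Erlang loss systems with repacking. They obtain product forms and show that, at a Pareto-efficient point, one provider shares all its servers. They do not require the exchange to balance. Anglano et al. [5] form fog coalitions on the basis of profit.

Our constructions borrow from other areas. Collina et al. [6] analyze dynamic matching by scaling down target rates and tracking independent processes that ignore the matching decisions. Our shadow processes adapt this idea. Discarding opportunities to meet a prescribed rate exactly is a standard device in online allocation; see, e.g., [7]. Theorem 3 uses the monomer-dimer recursion of Heilmann and Lieb [8].

## III. Fair Fog-to-Fog Cooperation

### A. Model

There are $N\ge2$ nodes with independent Poisson arrivals of rates $\lambda_1\ge\dots\ge\lambda_N>0$. Each node also has an independent Poisson clock of rate 1, whose rings end the task in service, if any. We write $X_i=1$ if node $i$ is busy and $X_i=0$ otherwise. A task that finds its own node idle runs there. Any other task is immediately moved to an idle node or blocked.

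**Definition 1 (Fair policy).** A *policy* makes these decisions from the past of the whole system and independent randomness. We require the long-run expected rate $a_{ij}$ of moves from $i$ to $j$ to exist. The policy is *fair* if $\sum_j a_{ij}=\sum_j a_{ji}$ for all $i$. This common value is denoted $R_i$, and $R_i^*$ is its supremum over all fair policies.

**Definition 2 ($d$-probe policy).** Let $1\le d\le N-1$. In a *$d$-probe policy*, each task arriving at $i$ carries a set of at most $d$ other nodes and can be moved only within that set. The set is drawn independently of the past, from a law that may depend on $i$ and on the loads. The probability that it contains $j$ is denoted $P_{ij}$.

Every policy is an $(N-1)$-probe policy, and the uniform scheme is a one-probe policy. Probabilities of states are long-run time averages, taken along a convergent subsequence if necessary. Put

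$$
u_i=b_i^0=\frac{\lambda_i}{1+\lambda_i},\qquad v_i=\frac1{1+\lambda_i},\qquad w_i=\lambda_iu_i,\qquad q_{ij}=\Pr(X_i=1,X_j=0).
$$

For an isolated node, $v_i$ is the idle probability and $w_i$ the overflow rate. The sequence $v_i$ is nondecreasing and $w_i$ is nonincreasing. Also $v_iw_i=u_i^2$ and $\lambda_i=u_i+w_i$.

**Property 1.** *Under every fair policy,*

$$
\Pr(X_i=0)=v_i(1-R_i),\qquad b_i=b_i^0\left(1-R_i/\lambda_i^2\right). \tag{1}
$$

*Moreover $R_i\le\min\{1,\lambda_i^2\}$, $R_i\le\sum_{j\ne i}R_j$ and $\Pr(X_i=1)\le\lambda_i$.*

*Proof.* Node $i$ ends and starts tasks at equal rates, so $\Pr(X_i=1)=\lambda_i\Pr(X_i=0)+R_i$. Its tasks are blocked at rate $\lambda_ib_i=\lambda_i\Pr(X_i=1)-R_i$. These two equations give (1). Both quantities in (1) are nonnegative, so $R_i\le\min\{1,\lambda_i^2\}$. Hence $\Pr(X_i=1)=u_i+v_iR_i\le\lambda_i$. Finally, $a_{ij}\le R_j$ for every $j$. ∎

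A node's gain is therefore proportional to $R_i$, and we compare policies through $R_i$. The constraint $b_i\le b_i^0$ of [1] holds automatically.

**Property 2.** *Under every fair policy, for $i\ne j$,*

$$
(2+\lambda_j)\,q_{ij}\le \Pr(X_i=1)+\lambda_iv_j+R_i, \tag{2}
$$

$$
q_{ij}\le v_j\min\{1,\lambda_i+\lambda_i^2\},\qquad \lambda_iq_{ij}\le3w_iv_j. \tag{3}
$$

*Proof.* The set of states $\{X_i=1,X_j=0\}$ is left at rate at least $(1+\lambda_j)q_{ij}$. It is entered through completions at $j$ at rate $\Pr(X_i=1)-q_{ij}$. It is entered through starts at $i$ at rate at most $\lambda_i\Pr(X_j=0)+R_i$. Since $\Pr(X_j=0)\le v_j$, we obtain (2), and also $q_{ij}\le v_j$.

By Property 1, the right side of (2) is at most $\lambda_i(1+v_j)+\lambda_i^2\le(2+\lambda_j)v_j(\lambda_i+\lambda_i^2)$. This proves the first part of (3). Consequently

$$
\frac{\lambda_iq_{ij}}{w_iv_j}\le\min\{1+1/\lambda_i,\ (1+\lambda_i)^2\}\le3 .\qquad∎
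$$

### B. No Improvement for N = 2 Nodes

**Theorem 1.** *For $N=2$, every fair policy satisfies*

$$
R_1=R_2\le\frac{\lambda_2^2}{1+\lambda_1+\lambda_2+\lambda_1\lambda_2+\lambda_2^2}.
$$

*Hence the uniform scheme with $\mathbf p=(1,\lambda_2^2/\lambda_1^2)$ minimizes both $b_1$ and $b_2$ over all fair policies.*

*Proof.* Let $R=a_{12}=a_{21}$, and let $\pi$ be the law of $(X_1,X_2)$. Balance at the empty state gives $\pi_{10}+\pi_{01}=(\lambda_1+\lambda_2)\pi_{00}$. Adding the two idle probabilities in (1) then yields

$$
(2+\lambda_1+\lambda_2)\pi_{00}=(v_1+v_2)(1-R).
$$

Thus $\pi_{00}=v_1v_2(1-R)$ and $\pi_{01}=v_1u_2(1-R)$. Now $R\le\lambda_2\pi_{01}=v_1w_2(1-R)$, which rearranges to the bound. The stated vector is fair by [1, Theorem 1]. It has $p_1=1$, so $R=\lambda_2\pi_{01}$ and equality holds. ∎

### C. A Lower Bound on Blocking for N Nodes

Fix $d$. With indices restricted to $\{1,\dots,N\}$, define

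$$
\alpha_i=\frac1{v_i}\sum_{i-d\le h<i}v_h,\qquad
\beta_i=\frac1{w_i}\sum_{j>i}w_j,\qquad
G_i=u_i^2\min\{1,\alpha_i+\beta_i\}.
$$

The term $\alpha_i$ measures the idle time of the next $d$ heavier nodes. The term $\beta_i$ measures the overflow of all lighter nodes.

**Theorem 2 (Solution of $\mathcal P_d$ up to a constant).** *Fix any $N\ge2$, $1\le d\le N-1$ and loads.*

*(a) Every fair $d$-probe policy has $R_i\le4G_i$ for all $i$. Equivalently,*

$$
b_i\ \ge\ b_i^0\left(1-\frac{4\min\{1,\alpha_i+\beta_i\}}{(1+\lambda_i)^2}\right).
$$

*No universal constant smaller than 4 is valid.*

*(b) Some $d$-probe policy has $a_{ij}=a_{ji}$ for all pairs and $R_i\ge G_i/30$ for all $i$.*

*Proof of (a).* If $\alpha_i+\beta_i\ge1$, then $R_i\le\min\{1,\lambda_i^2\}\le4u_i^2=4G_i$. Suppose that $\alpha_i+\beta_i<1$.

Probe sets are independent of the past, so (3) gives $a_{jh}\le P_{jh}\lambda_jq_{jh}\le3P_{jh}w_jv_h$. In particular, $\sum_{j>i}a_{ji}\le3u_i^2\beta_i$.

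Next, sum the fairness constraints over the nodes $h<i$. This shows that the flow out of that set equals the flow into it. Hence

$$
\sum_{h<i}a_{hi}\le\sum_{h<i\le j}a_{hj}=\sum_{h<i\le j}a_{jh}
\le3\sum_{j\ge i}w_j\sum_{h<i}P_{jh}v_h\le3u_i^2(1+\beta_i)\alpha_i .
$$

In the last step, $P_{jh}\le1$ and $\sum_hP_{jh}\le d$, so the inner sum is at most the sum of the $d$ largest of $v_1,\dots,v_{i-1}$, which is $\alpha_iv_i$.

Since $\alpha_i+\beta_i<1$, we have $\alpha_i\beta_i\le(\alpha_i+\beta_i)/4$. Therefore $R_i\le3u_i^2(\alpha_i+\beta_i+\alpha_i\beta_i)\le4G_i$.

For sharpness, take $n$ nodes of load 1 and send each overflow to a uniformly chosen idle node, if one exists. This policy is fair by symmetry. Its blocking probability is the Erlang loss probability for $n$ servers at load $n$, which tends to 0. By (1), $R_i\to1$, while $G_i=1/4$. ∎

### D. A Matching Policy

To prove part (b), we first choose symmetric target rates and then meet a fixed fraction of them exactly. The first step uses the following property. We write $z(A)=\sum_{j\in A}z_j$.

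**Property 3.** *Let $z_1,\dots,z_N>0$, let $\ell\ge1$, and put $J(i)=\{j\le N: i<j\le i+\ell\}$. Suppose that $0\le D_i\le\frac12\min\{z_i,z(J(i))\}$ for all $i$. Then there are numbers $\theta_{ij}\ge0$, for $j\in J(i)$, with $\sum_j\theta_{ij}z_j=D_i$ for all $i$ and $\sum_i\theta_{ij}\le1$ for all $j$.*

*Proof.* By the supply-demand theorem [9], bipartite demands can be met whenever every set of consumers demands at most the total supply of its neighbors. So we must show $D(A)\le z(J(A))$ for every set $A$, where $J(A)=\bigcup_{i\in A}J(i)$.

The members of $A\cap J(A)$ demand at most $z(J(A))/2$, because $D_i\le z_i/2$. Any two members of $A\setminus J(A)$ differ by more than $\ell$, so their sets $J(i)$ are disjoint. These members also demand at most $z(J(A))/2$. ∎

For the second step, define the *shadow* $Y_k\in\{0,1\}$ of node $k$. It is set to 1 at every arrival from $k$'s own clients, and to 0 at every ring of $k$'s clock. Under any policy, $Y_k\le X_k$. The shadows are independent two-state chains with $\Pr(Y_k=1)=u_k$, and we take them to be stationary.

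Call an arrival at $k$ *marked* if it finds $Y_k=1$. Marked tasks arrive at rate $w_k$ and always find their node busy.

**Property 4.** *Suppose that each marked task of each node $k\ne j$ probes $j$ with probability $P_{kj}$, independently of all else. These probes are independent of $j$'s arrivals and clock. Given that a marked task of $i$ probes $j$ at time 0, the probability that no marked task probed $j$ during $(-t,0)$ is at least $e^{-\rho_{ij}t}$, where*

$$
\rho_{ij}=u_iP_{ij}+\sum_{k\ne j}w_kP_{kj}.
$$

*Proof.* Independence holds by construction. Given the shadow paths, the probes from $k$ form a Poisson process of intensity $\lambda_kP_{kj}Y_k(s)$. The probability in question is therefore

$$
E\left[\exp\Big(-\sum_{k\ne j}\lambda_kP_{kj}\int_{-t}^0Y_k(s)\,ds\Big)\ \middle|\ Y_i(0)=1\right].
$$

Bound $Y_i$ by 1 and use $\lambda_i=u_i+w_i$. The conditioning does not affect the other shadows, and Jensen's inequality applied to them gives the claim. ∎

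*Proof of Theorem 2(b).*

**(i) Target rates.** Choose nonnegative $\alpha_i'\le\min\{1,\alpha_i\}$ and $\beta_i'\le\min\{1,\beta_i\}$ with $\alpha_i'+\beta_i'=\min\{1,\alpha_i+\beta_i\}$. Apply Property 3 to $w$ with $\ell=N$. Apply it again to $v$, in reversed order, with $\ell=d$. We obtain $\theta'_{hj},\theta''_{hj}\ge0$ for $h<j$ such that, for all $i$,

$$
\sum_{j>i}\theta'_{ij}w_j=\frac{\beta_i'w_i}2,\quad \sum_{h<i}\theta'_{hi}\le1,\qquad
\sum_{h<i}\theta''_{hi}v_h=\frac{\alpha_i'v_i}2,\quad \sum_{j>i}\theta''_{ij}\le1 .
$$

Moreover $\theta''_{hj}=0$ when $j-h>d$. Put $\theta=\theta'+\theta''$. The monotonicity of $v$ and $w$ gives

$$
\frac{\beta_i'}2\le\sum_{j>i}\theta_{ij}\frac{w_j}{w_i}\le\frac{\beta_i'}2+1,\qquad
\frac{\alpha_i'}2\le\sum_{h<i}\theta_{hi}\frac{v_h}{v_i}\le\frac{\alpha_i'}2+1 . \tag{4}
$$

For $h<j$ set $y_{hj}=y_{jh}=\theta_{hj}v_hw_j/5$, and let $y_i=\sum_{j\ne i}y_{ij}$. By (4) and $v_iw_i=u_i^2$,

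$$
G_i/10\ \le\ y_i\ \le\ u_i^2/2 . \tag{5}
$$

**(ii) Probe sets.** Put $P_{ij}=y_{ij}/(w_iv_j)$. For $h<i$ this gives $P_{ih}=\theta_{hi}/5\le2/5$. For $j>i$ it gives $P_{ij}\le\theta_{ij}w_j/(5w_i)$.

Include each of the at most $d-1$ nodes $h$ with $i-d<h<i$ independently, with probability $P_{ih}$. The probabilities of the remaining nodes sum to at most

$$
\frac15\Big(\sum_{h<i}\theta'_{hi}+\theta''_{i-d,i}+\frac32\Big)\le\frac7{10},
$$

where the middle term is absent if $i\le d$. We can therefore draw at most one of them, independently and with the prescribed probabilities. The resulting set has at most $d$ members. It contains two given nodes $j,k$ with probability at most $P_{ij}P_{ik}$.

**(iii) The rule.** Only marked tasks probe, and all other overflow is blocked. A marked task of $i$ selects, uniformly, one probed node $j$ with $Y_j=0$, if there is one. Call this an *opportunity* if $j$ has received no earlier probe since $Y_j$ last fell to 0. Tasks are moved only at opportunities.

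At an opportunity, $j$ is idle. It became idle when $Y_j$ fell, and it has since had neither an own arrival nor a probe. Furthermore, opportunities depend only on arrivals, clocks, probe sets and selections. Their rate $f_{ij}$ therefore does not depend on which of them are used.

**(iv) The rate of opportunities.** Marked tasks of $i$ probe $j$ while $Y_j=0$ at rate $w_iP_{ij}v_j=y_{ij}$. Suppose $y_{ij}>0$ and condition on such an event.

The time since $Y_j$ fell is exponential with rate $\lambda_j$ and is independent of the probes sent to $j$. By Property 4, the current probe is the first with probability at least $1/(1+\rho_{ij}/\lambda_j)$.

Let $s=\min\{u_i,u_j\}$. Then $y_{ij}\le s^2/2$ by (5), and $1/\lambda_i\le(1-s)/s$. Hence

$$
\frac{\rho_{ij}}{\lambda_j}=\frac{y_{ij}/\lambda_i+y_j}{u_j}\le\frac12\left(\frac{s(1-s)}{u_j}+u_j\right)\le\frac58 .
$$

For the last step, the bracket is convex in $u_j\in[s,1]$, with endpoint values $1$ and $1+s(1-s)\le5/4$. So the probe is the first with probability at least $8/13$.

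Let $M$ count the other probed nodes whose shadow is 0. By (ii) and (5), $E[M]\le\sum_kP_{ik}v_k=y_i/w_i\le1/2$. Node $j$ fails to be selected with probability $E[M/(1+M)]\le E[M]/2\le1/4$. A union bound gives

$$
f_{ij}\ge\left(\tfrac8{13}-\tfrac14\right)y_{ij}>y_{ij}/3 .
$$

Finally, use each opportunity from $i$ to $j$ independently with probability $y_{ij}/(3f_{ij})$. Then $a_{ij}=y_{ij}/3=a_{ji}$, and $R_i=y_i/3\ge G_i/30$ by (5). ∎

### E. A Closed Form Policy for N Nodes

At light loads a simpler policy has a much better guarantee. Let

$$
r_i=\min\Big\{\lambda_i^2,\ \sum_{j\ne i}\lambda_j^2\Big\}.
$$

Property 1 gives $R_i^*\le r_i$. We have $r_i=\lambda_i^2$ for $i\ge2$, and $r_2\le r_1\le\sum_{j\ge2}r_j$.

Divide a circle into arcs of lengths $r_1,\dots,r_N$, none of which exceeds half the circle. Let $\omega_{ij}$ be the length of the part of arc $i$ that lies diametrically opposite arc $j$. Then $\omega$ is symmetric, $\omega_{ii}=0$ and $\sum_j\omega_{ij}=r_i\le\lambda_i^2$.

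**Definition 3 (Pairing policy).** Each node is *idle*, *single*, or *paired* with one other node. Single and paired nodes are busy.

- An own arrival makes an idle node single.
- An arrival at a single node $i$ probes at most one node, choosing $j$ with probability $\omega_{ij}/\lambda_i^2$. If $j$ is idle, it takes the task and the two nodes become paired. All other overflow is blocked.
- When a paired node finishes its task, it becomes idle and its partner becomes single.

**Theorem 3.** *The pairing policy has stationary distribution proportional to*

$$
\prod_{i\ \mathrm{single}}\lambda_i\prod_{\{i,j\}\ \mathrm{paired}}\omega_{ij}.
$$

*It satisfies $a_{ij}=a_{ji}$ for all pairs. For all $i$,*

$$
R_i\ge\frac{r_i}{(1+\lambda_1)^3}\ge\frac{R_i^*}{(1+\lambda_1)^3}.
$$

*Proof.* Detailed balance clearly holds between idle and single. The local state "$i$ single, $j$ idle" has weight $\lambda_i$ and becomes a pair at rate $\omega_{ij}/\lambda_i$. The pair has weight $\omega_{ij}$ and returns to that state at rate 1. So detailed balance holds here too, and

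$$
a_{ij}=\Pr(i\text{ is paired with }j)=a_{ji}.
$$

In particular, $R_i$ is the probability that $i$ is paired.

Summing over the states of unpaired nodes shows that a matching has probability proportional to $\prod\omega_{ij}v_iv_j$, with the product over its edges. Let $Z(A)$ be the sum of these weights over the matchings within $A$, and take $A=\{1,\dots,N\}\setminus\{i\}$. Classifying matchings by the partner of $i$ gives

$$
\frac{R_i}{1-R_i}=\sum_{j\in A}\omega_{ij}v_iv_j\frac{Z(A\setminus\{j\})}{Z(A)} .
$$

Classifying them by the partner of $j$ gives $Z(A)\le(1+v_j\lambda_j^2)Z(A\setminus\{j\})$. Therefore

$$
\frac{R_i}{1-R_i}\ge\frac{r_i}{(1+\lambda_1)(1+\lambda_1+\lambda_1^2)} .
$$

Since $r_i\le\lambda_1^2$, we obtain $R_i\ge r_i/(1+2\lambda_1+3\lambda_1^2+\lambda_1^3)\ge r_i/(1+\lambda_1)^3$. ∎

For $N=2$ we have $\omega_{12}=\lambda_2^2$. The state with both nodes busy then has weight $\lambda_1\lambda_2+\lambda_2^2$, which recovers the distribution in [1].

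As $\lambda_1\to0$, the policy is asymptotically optimal in gain for all nodes, uniformly in $N$. By (1), $b_i/b_i^0\to0$ for every $i\ge2$. For fixed load ratios, some fair policy achieves this for node 1 if and only if $\lambda_1^2\le\lambda_2^2+\dots+\lambda_N^2$.

### F. The Price of Uniform Selection

In the uniform scheme, $a_{ij}=\lambda_ip_jq_{ij}/(N-1)$. We measure its worst-case loss, under the best choice of $\mathbf p$, by

$$
\Gamma(N,\Lambda)=\sup_{\lambda:\ \lambda_1\le\Lambda}\ \ \inf_{\mathbf p\ \mathrm{fair}}\ \ \max_i\ \frac{R_i^*}{R_i(\mathbf p)} .
$$

**Property 5.** *For a fair vector $\mathbf p$, let $S_i=\sum_{j\ne i}p_j\Pr(X_j=0)$. Then*

$$
(N-1+u_i)R_i\ge w_iS_i. \tag{6}
$$

*Proof.* Let $X'$ be the system in which all probes from $i$ are refused. Drive $X$ and $X'$ by the same arrivals, clocks, probe targets and acceptance coins. Every transition preserves $X'_j\le X_j$ for all $j\ne i$. The process $(X'_j)_{j\ne i}$ is independent of $Y_i$.

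Call $j\ne i$ a *discrepancy* if $X_j=1$ and $X_j'=0$, and let $\delta_j$ be the probability of this event. An arrival at a discrepancy removes it and creates at most one other. An arrival at any other node $j\ne i$ creates none. So the number of discrepancies grows only when $i$ exports a task, and then by one. Each discrepancy is removed by its clock at rate 1. Hence $\sum_j\delta_j\le R_i$.

Since $Y_i\le X_i$,

$$
q_{ij}\ge\Pr(Y_i=1,X_j'=0)-\delta_j=u_i\Pr(X_j=0)-v_i\delta_j .
$$

Multiplying by $\lambda_ip_j$ and summing over $j$ gives $(N-1)R_i\ge w_iS_i-u_iR_i$. ∎

**Theorem 4.** *(a) Every load vector admits a fair $\mathbf p$ with $\max_jp_j=1$. For every such $\mathbf p$ and every $i$, with $K=N(1+\lambda_1)-1$,*

$$
\frac{R_i^*}{R_i(\mathbf p)}\le K\min\{2,1+\lambda_1\}+\min\{1,\lambda_1^2\}. \tag{7}
$$

*(b) For all $N\ge3$ and $\Lambda>0$,*

$$
(N-1)(1+\Lambda)\le\Gamma(N,\Lambda)\le2N(1+\Lambda).
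$$

*(c) For fixed $N\ge3$, $\Gamma(N,\Lambda)\to N-1$ as $\Lambda\to0$. As $\min\{N,\Lambda\}\to\infty$, $\Gamma(N,\Lambda)/(2N(1+\Lambda))\to1$.*

*Proof.* **(i) Existence.** We use a renormalized form of the iteration in [1]. For $\mathbf p\in[0,1]^N$ the system is irreducible, so each $q_{ij}(\mathbf p)$ is positive and continuous. Fairness reads

$$
\sum_{j\ne i}p_j\lambda_iq_{ij}=p_i\sum_{j\ne i}\lambda_jq_{ji}.
$$

This says that $\mathbf p$ is invariant for the irreducible chain on the nodes that jumps from $j$ to $i$ at rate $\lambda_iq_{ij}(\mathbf p)$. Map $\mathbf p$ to the invariant measure of this chain, scaled to have maximum 1. The map is continuous, so Brouwer's theorem gives a fixed point.

**(ii) Upper bound.** Let $\mathbf p$ be fair with $p_m=1$. Put $z_i=w_i$ for $i\ne m$ and $z_m=\sum_{i\ne m}w_i$. We claim that

$$
R_i\ge\frac{z_i}{K+z_i}\qquad\text{for all } i. \tag{8}
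$$

First let $i\ne m$. For $j\ne m$ we have $p_j\Pr(X_j=0)\ge(N-1)a_{mj}/\lambda_m\ge v_ma_{mj}$. Together with (1), this gives

$$
S_i\ge v_m(1-R_m)+v_m(R_m-a_{mi})\ge v_1(1-R_i).
$$

Now (8) follows from (6), because $(N-1+u_i)(1+\lambda_1)\le K$.

For node $m$, let $\tau$ be the time since its last own arrival or clock ring. Then $\tau$ is exponential with rate $1+\lambda_m$. Independently of $\tau$, that last event was a ring with probability $v_m$. As $p_m=1$, node $m$ can be idle only if it was a ring and no marked task has probed $m$ since.

By (1), $R_m$ is thus at least the probability that an independent interval of length $\tau$ contains a marked probe of $m$. Decompose this event by the time and source of the first such probe. Property 4, with $\rho_{im}=(u_i+z_m)/(N-1)$, gives

$$
R_m\ge\sum_{i\ne m}\int_0^\infty\frac{w_i}{N-1}\,e^{-(1+\lambda_m+\rho_{im})t}\,dt
=\sum_{i\ne m}\frac{w_i}{(N-1)(1+\lambda_m)+u_i+z_m}\ge\frac{z_m}{K+z_m}.
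$$

This proves (8).

For every $j$ we have $\min\{1,\lambda_j^2\}\le\min\{2,1+\lambda_1\}\,w_j$. By Property 1, $R_i^*\le\min\{2,1+\lambda_1\}\,z_i$ for all $i$, including $m$. By (8), $R_i^*/R_i\le KR_i^*/z_i+R_i^*$. This proves (7) and the upper bound in (b).

**(iii) Lower bound.** Let $\lambda_1=\Lambda$ and let $\mathbf p$ be any fair vector. By (3),

$$
(N-1)R_1=p_1\sum_{j>1}\lambda_jq_{j1}\le3v_1w_1\beta_1 .
$$

Inequality (6) then gives $S_1\le2(N-1)R_1/w_1\le6v_1\beta_1$. Counting the exports of node 2 gives $(N-1)R_2\le\lambda_2(q_{21}+S_1)$. Hence

$$
(N-1)(1+\Lambda)\,R_2\le\lambda_2\left(q_{21}/v_1+6\beta_1\right). \tag{9}
$$

Take the loads $(\Lambda,\varepsilon,\dots,\varepsilon)$ and let $\varepsilon\to0$. Then $\beta_1=O(\varepsilon^2)$, and $q_{21}/v_1\le\varepsilon+\varepsilon^2$ by (3). So the right side of (9) is at most $\varepsilon^2(1+O(\varepsilon))$, uniformly in $\mathbf p$.

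If nodes 2 and 3 instead cooperate only with each other, Theorem 1 gives $R_2^*\ge\varepsilon^2/(1+2\varepsilon+2\varepsilon^2)$. This proves the lower bound in (b). With (7), it also proves the first limit in (c).

**(iv) The constant 2.** Let $N,\Lambda\to\infty$ and put $n=\lfloor\min\{N-1,\sqrt\Lambda\}\rfloor$. Give node 1 load $\Lambda$, the next $n$ nodes load 1, and any remaining nodes load $1/N$. Then $\beta_1\le(n/2+1)/w_1\to0$.

Since $q_{21}\le v_1$, (9) shows that $R_2\to0$ uniformly over fair $\mathbf p$. By (1) and (2),

$$
q_{21}/v_1\le\tfrac12+\tfrac32R_2+v_1=\tfrac12+o(1).
$$

A second use of (9) gives $R_2\le(\frac12+o(1))/((N-1)(1+\Lambda))$.

On the other hand, pooling only the $n$ nodes of load 1, as in the proof of Theorem 2(a), shows that $R_2^*\to1$. Thus $\Gamma(N,\Lambda)\ge(2-o(1))N(1+\Lambda)$. ∎

## IV. Discussions & Conclusion

We have bounded the gain of every node under every fair policy in the model of [1], and matched the bound within a constant factor. The uniform scheme is optimal for two nodes, but it can lose an unbounded factor with three. This loss is not forced by conflicts between providers: by Theorem 2 with $d=N-1$, all of them can simultaneously obtain at least $1/120$ of their individual optima.

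*Coalitions.* Grouping nodes into coalitions is suggested in [1] as future work. Coalitions that use uniform selection internally cannot give a constant-factor guarantee. Take $\lambda_1=1$ and $N-1$ further nodes of load $(N-1)^{-1/2}$. By (3), node 1 has $R_1\le3/(2(N-1))$ under a fair uniform scheme in any coalition. The pairing policy gives it $R_1\ge1/8$, with one probe.

*The value of more probes.* If another node's load is within a factor 2 of $\lambda_i$, then $G_i\ge u_i^2/4$ already for $d=1$. More probes then improve the best gain of node $i$ by at most a constant factor. For the loads $(\Lambda,\dots,\Lambda,1)$, in contrast, $G_N=\frac14\min\{1,2d/(1+\Lambda)\}$. The light node benefits linearly from more probes until $d$ is of order $\Lambda$.

*Limitations.* We have not optimized the constant 30. The policy of Theorem 2(b) needs the rates $f_{ij}$, which are determined by the loads but for which we give no closed form. For $d<N-1$, Theorem 2(a) does not cover probes chosen from past observations, although such policies obey the bound for $d=N-1$. Nodes with buffers, several servers or unequal speeds are not covered.
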